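\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lc}{\bar{\mathcal L}_{\rm contr}}
\newcommand{\Lm}{\bar{\mathcal L}_{\rm mCE}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}}

\title{A Short Proof of the Augmentation Overlap Guarantee\\ for Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmentation overlap explains why an encoder trained without labels can be useful for classification. The main theorem of Zhang, Wang, and Wang (2025) bounds the gap between the downstream and contrastive losses from both sides, provided that positive pairs are aligned and each class has a connected augmentation graph. In this paper, we give a short and self-contained proof. For unit-norm features, the gap is exactly the intra-class variance, minus the alignment loss, plus a sampling bias, minus a Jensen gap. We show that the Jensen gap never exceeds the variance. The lower bound then follows from alignment alone, and the upper bound from a single variance estimate on the graph. The same argument improves the errors of order $D\varepsilon$, $\sqrt{\alpha}$ and $1/\sqrt M$ in the original theorem to order $D^2\varepsilon^2$, $\alpha$ and $1/M$.
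\end{abstract}

\section{Introduction}

A supervised loss compares each sample with one weight vector per class. A contrastive loss such as InfoNCE \citep{oord} has no classes to work with. It compares a sample with another augmented view of the same input and with $M$ random negatives. \citet{arora} related the two kinds of loss when the two views are independent given their class. \citet{chaos} and \citet{zhang} replaced this independence by \emph{augmentation overlap}: inputs of one class are linked through shared views, so aligning views pulls the class together.

The main theorem of this theory is the guarantee with a connected augmentation graph \citep[Theorem~10]{zhang}. Suppose that positive pairs have features at distance at most $\varepsilon$, that their labels differ with probability at most $\alpha$, and that every intra-class graph has radius at most $D$. Then the normalized downstream and contrastive losses satisfy
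\begin{equation}
-\Big(2+\frac{D\varepsilon}{2}\Big)D\varepsilon-4\sqrt\alpha-\frac{e}{\sqrt M}
\;\le\;\Lm(f)-\Lc(f)\;\le\;
2D\varepsilon+4\sqrt\alpha+\frac{e}{\sqrt M}.
\label{eq:target}
\end{equation}
The original proof passes between features and class means in the positive term and in the negative term, pays an error for each, and does so once in each direction. This suggests a question:
\begin{quote}
\emph{Do these errors have to be estimated separately, or do they cancel?}
\end{quote}

We show that they partly cancel. The difference of the positive terms can be computed exactly, and it contains the intra-class variance with a plus sign. Passing to class means in the negative term costs at most this same variance. Both sides of Eq.~\ref{eq:target} can therefore be read from one identity. The paper proceeds as follows:
\begin{itemize}
\item In Sections~\ref{sec:related} and~\ref{sec:setup}, we credit the ideas we use and fix the notation.
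\item In Section~\ref{sec:general}, we derive the identity and obtain bounds that hold for every encoder.
\item In Section~\ref{sec:overlap}, we add the augmentation graph and obtain Eq.~\ref{eq:target} in a sharper form.
\item In Appendix~\ref{app:proofs}, we give the proofs. Their tools are Jensen's inequality, Taylor's formula and Hoeffding's lemma. No result on contrastive learning is assumed.
\end{itemize}

\section{Related Work}
\label{sec:related}

\head{1) View of Negative Sampling.}
\citet{isola} split the contrastive loss into alignment and uniformity and identified its limit as $M\to\infty$. \citet{chaos} and \citet{zhang} treat the negatives as a Monte Carlo sample, with error $O(1/\sqrt M)$. \citet{whiteley} showed that the rate is $O(1/M)$: for the loss used here, the bias lies between $0$ and $(e^2-1)^2/(8M)$. Our Lemma~\ref{lem:bias} is a variant that stays below $e/\sqrt M$ for every $M$. Its proof controls the Jensen gap of the logarithm by the mean of a reciprocal, a device known in variational inference \citep{struski}. We claim no novelty for this step.

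\head{2) View of Downstream Guarantees.}
The use of Jensen's inequality to pass to class means goes back to \citet{arora}, and \citet{bao} obtained two-sided bounds with a constant gap. The closest works are \citet{chaos} and \citet{zhang}. We keep their split into positive and negative terms and their idea of propagating alignment along paths. \citet{dufumier} proved an $O(D\varepsilon)$ bound for a different pair of losses, and \citet{chen} extended the variance bounds of \citet{chaos} to labeling errors. Recently, \citet{internal} gave an upper bound with no assumption on the data, using convexity and Lipschitz continuity. Their bound is one-sided and concerns a supervised loss with sampled classes. To our knowledge, the new point in the present paper is Lemma~\ref{lem:jensen} together with the cancellation it allows.

\section{Problem Setup}
\label{sec:setup}

We work in the setting of \citet{zhang}. An encoder is a map $f:\mathbb R^d\to\mathbb S^{m-1}$, so all features have unit norm.

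\head{Contrastive Pretraining.}
A \emph{view} of a natural sample $\bar x\in\mathcal D_u$ is a point $t(\bar x)$, where $t$ belongs to a set $\mathcal T$ of augmentations. A positive pair $(x,x^+)$ results from applying two i.i.d.\ augmentations to a random $\bar x$. The negatives $x_1^-,\dots,x_M^-$ are i.i.d.\ copies of $x$, independent of the pair. We write $z=f(x)$, $z^+=f(x^+)$ and $z_i^-=f(x_i^-)$. The normalized InfoNCE loss is
\[
\Lc(f)=-\E\, z^\top z^+ +\E\log\frac1M\sum_{i=1}^M\exp(z^\top z_i^-).
\]

\head{Downstream Evaluation.}
The views $x,x^+$ have labels $y,y^+\in\{1,\dots,K\}$, and each label has probability $1/K$. With the class means $\mu_k=\E[z\mid y=k]$, the normalized mean cross-entropy loss is
\[
\Lm(f)=-\E\, z^\top \mu_y +\E\log\frac1K\sum_{k=1}^K\exp(z^\top \mu_k).
\]
Our object of study is the gap $\Delta=\Lm(f)-\Lc(f)$.

\section{Improved Bounds from an Exact Decomposition}
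\label{sec:general}

In this section, $f$ is an arbitrary encoder, and nothing is assumed about overlap or about agreement between $y$ and $y^+$.

\head{The Positive Terms.}
Let $V$ be the intra-class variance and $A$ the alignment loss. Since features have unit norm and $\E\,z^\top\mu_y=\E\|\mu_y\|^2$, we have
\begin{equation}
V:=\E\|z-\mu_y\|^2=1-\E\,z^\top\mu_y\le 1,
\qquad
A:=\tfrac12\E\|z-z^+\|^2=1-\E\,z^\top z^+.
\label{eq:VA}
\end{equation}
So the positive terms contribute exactly $V-A$ to the gap.

\head{The Negative Terms.}
For a fixed unit vector $u$, define
\[
\widehat P(u)=\frac1M\sum_{i=1}^M e^{u^\top z_i^-},\qquad
P(u)=\E\, e^{u^\top z},\qquad
Q(u)=\E\, e^{u^\top\mu_y}.
\]
The negative terms of the two losses are $\E\log\widehat P(z)$ and $\E\log Q(z)$. Inserting $\E\log P(z)$ between them gives the identity
\begin{equation}
\Delta=V-A+\underbrace{\E\log\frac{P(z)}{\widehat P(z)}}_{\text{sampling bias }B}
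-\underbrace{\E\log\frac{P(z)}{Q(z)}}_{\text{Jensen gap }J}.
\label{eq:identity}
\end{equation}
The following two lemmas bound its last two terms.

\begin{lemma}[Sampling Bias]
\label{lem:bias}
For every $M\ge1$, we have $0\le B\le\log(1+e^2/M)\le e/\sqrt M$.
\end{lemma}

\begin{lemma}[Jensen Gap]
\label{lem:jensen}
We have $0\le J\le \frac{\sqrt e}{2}V\le V$.
\end{lemma}

The idea behind Lemma~\ref{lem:jensen} is that the anchor has the same distribution as a negative. Averaging over the anchor first leaves a function of one vector whose curvature is less than $2$. Substituting the lemmas into Eq.~\ref{eq:identity} proves the next theorem.

\begin{theorem}[Guarantees for Arbitrary Encoders]
\label{thm:general}
For every encoder $f$ and every $M\ge1$,
\begin{equation}
-A\;\le\;\Delta\;\le\;V-A+\log(1+e^2/M).
\label{eq:general}
\end{equation}
\end{theorem}

\head{Discussion.}
Table~\ref{tab:compare} lists what the decomposition removes from the original argument. Only $A$ and $V$ remain to be bounded, and $A$ is controlled by the definition of alignment.

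\begin{table}[t]
\centering
\small
\caption{The steps in the two proofs of Eq.~\ref{eq:target}.}
\label{tab:compare}
\medskip
\begin{tabular}{p{0.22\textwidth}p{0.36\textwidth}p{0.31\textwidth}}
\toprule
Step & \citet{zhang} & This paper\\
\midrule
Positive terms & Two chains of inequalities, each tracking variance and label error & Computed exactly (Eq.~\ref{eq:VA})\\[4pt]
Finitely many negatives & An error in both bounds & An error in the upper bound only\\[4pt]
From negatives to class means & A cited reverse Jensen inequality and a smoothness estimate for log-sum-exp over the $M$ negatives & Hoeffding's lemma and Taylor's formula in one vector; the result is absorbed by $V$\\[4pt]
Graph and label error & Needed for both bounds & Used once, to bound $V$\\
\bottomrule
\end{tabular}
\end{table}

\section{From Arbitrary Encoders to Augmentation Overlap}
\label{sec:overlap}

\subsection{The Guarantee under Augmentation Overlap}

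We first recall the hypotheses of \citet{zhang}. Let $\mathcal D_k\subseteq\mathcal D_u$ be the set of natural samples of class $k$, and let $\bar y$ be the class of $\bar x$.

\begin{definition}[Intra-class Augmentation Graph]
The graph $\mathcal G_k$ has vertex set $\mathcal D_k$, and two vertices are adjacent if they have a view in common. Its radius is the least $r$ such that some vertex, called a center, is within $r$ edges of every vertex.
\end{definition}

\begin{assumption}[Label Consistency]
\label{ass:label}
$\Pr(y\ne y^+)\le\alpha$.
\end{assumption}

\begin{assumption}[Connectivity]
\label{ass:connected}
The graphs $\mathcal G_1,\dots,\mathcal G_K$ are connected, with maximal radius $D$.
\end{assumption}

\begin{assumption}[$\varepsilon$-Alignment]
\label{ass:align}
Any two views $v,v'$ of one natural sample satisfy $\|f(v)-f(v')\|\le\varepsilon$.
\end{assumption}

Two points are left implicit in the original statement, and we fix them as follows. First, the classes of natural samples must be related to the labels of views. We take $\bar y$ to be a most probable label of a random view of $\bar x$. This includes the case where views inherit the class of their source. Second, $D\ge1$, that is, some class has more than one sample. Appendix~\ref{app:conventions} shows that Eq.~\ref{eq:target} can fail if either convention is simply dropped. Section~\ref{sec:further} also covers the reading used in the original proof, which needs neither.

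\begin{theorem}[Guarantees under Augmentation Overlap]
\label{thm:main}
Under Assumptions~\ref{ass:label}, \ref{ass:connected} and~\ref{ass:align}, for every $M\ge1$,
\begin{equation}
-\frac{\varepsilon^2}{2}\;\le\;\Lm(f)-\Lc(f)\;\le\;
\min\big\{1,\,(D+1)^2\varepsilon^2+4\alpha\big\}+\log\Big(1+\frac{e^2}{M}\Big).
\label{eq:main}
\end{equation}
In particular, Eq.~\ref{eq:target} holds.
\end{theorem}

The lower bound does not depend on $D$, $\alpha$ or $M$. Since the radius of a graph is at most its diameter, the theorem also holds with $D$ the maximal diameter.

\subsection{Further Discussion on the Original Guarantees}
\label{sec:further}

The original proof goes through an intermediate guarantee in terms of $V$ and $\alpha$ \citep[Theorem~5]{zhang}. We do not need it for Theorem~\ref{thm:main}, but it also follows from Theorem~\ref{thm:general}.

\begin{corollary}
\label{cor:variance}
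Under Assumption~\ref{ass:label}, every encoder satisfies
\[
-2\sqrt V-\frac V2-4\sqrt\alpha-\frac e{\sqrt M}\;\le\;\Delta\;\le\;2\sqrt V+4\sqrt\alpha+\frac e{\sqrt M}.
\]
\end{corollary}

In their proof of Eq.~\ref{eq:target}, \citet{zhang} read connectivity as saying that any two views with the same label are joined by a chain of at most $D$ positive pairs. Under that reading, features with the same label are within $D\varepsilon$ of each other, and hence of their mean. Thus $V\le D^2\varepsilon^2$, and Corollary~\ref{cor:variance} gives Eq.~\ref{eq:target} for every $D\ge0$.

Finally, if $x$ and $x^+$ are i.i.d.\ given a common label, then $A=V$, and Eq.~\ref{eq:identity} gives $-\frac{\sqrt e}{2}V\le\Delta\le\log(1+e^2/M)$. This sharpens the upper bound in the separate conditional independence result of \citet[Theorem~3]{zhang}. The lower bound stated there has coefficient $1/2$ in place of $\sqrt e/2$. We do not recover that coefficient, and none of the results above needs it.

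\section{Conclusion}

In this paper, we derived the augmentation overlap guarantee from one identity, two short lemmas and a path argument. The proof also separates the roles of the hypotheses. Alignment alone keeps the downstream loss from falling far below the contrastive loss. Overlap and label consistency are needed only in the other direction, where they make the intra-class variance small.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
Condition on $z=u$ and omit the argument $u$. Then $\E\widehat P=P$ and $\widehat P\ge1/e$. The summands of $\widehat P$ are independent and lie in $[0,e]$, so $\Var\widehat P\le eP/M$. Hence
\[
\E\frac{P}{\widehat P}=1+\E\frac{(\widehat P-P)^2}{P\widehat P}\le1+\frac eP\Var\widehat P\le1+\frac{e^2}M .
\]
Jensen's inequality, used once on each side, gives
\[
0=-\log\E\frac{\widehat P}{P}\le\E\log\frac P{\widehat P}\le\log\E\frac P{\widehat P}\le\log\Big(1+\frac{e^2}M\Big).
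\]
Now average over $u$. The last inequality of the lemma is $\log(1+s^2)\le s$ for $s\ge0$, which holds because the left side vanishes at $0$ and has derivative $2s/(1+s^2)\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:jensen}}

We use Hoeffding's lemma \citep{hoeffding}: if a random variable satisfies $|X|\le c$, then $\E e^X\le\exp(\E X+c^2/2)$.

\begin{proof}
Let $\bar\mu=\E z$. Jensen's inequality gives $P(u)\ge Q(u)\ge e^{u^\top\bar\mu}$, so
\[
0\le\log\frac{P(u)}{Q(u)}\le\frac{P(u)-Q(u)}{Q(u)}\le e^{-u^\top\bar\mu}\big(P(u)-Q(u)\big).
\]
Let $u$ have the law of $z$, independently of $(z,y)$. Averaging over $u$ and exchanging the expectations, we get
\[
0\le J\le\E\big[\Phi(z)-\Phi(\mu_y)\big],\qquad\text{where }\Phi(w)=\E_u\,e^{u^\top(w-\bar\mu)} .
\]
For $\|w\|\le1$, Hoeffding's lemma with $c=\|w-\bar\mu\|$ gives
\[
\log\Phi(w)\le\bar\mu^\top(w-\bar\mu)+\tfrac12\|w-\bar\mu\|^2=\tfrac12\big(\|w\|^2-\|\bar\mu\|^2\big)\le\tfrac12 .
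\]
Since $uu^\top\preceq I$, it follows that $\nabla^2\Phi(w)\preceq\Phi(w)I\preceq\sqrt e\,I$ on the unit ball. The ball contains the segment from $\mu_y$ to $z$, so by Taylor's formula
\[
\Phi(z)-\Phi(\mu_y)\le\nabla\Phi(\mu_y)^\top(z-\mu_y)+\tfrac{\sqrt e}2\|z-\mu_y\|^2 .
\]
The linear term has mean zero given $y$. Therefore $J\le\frac{\sqrt e}2V\le V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Assumption~\ref{ass:align} gives $A\le\varepsilon^2/2$, so Theorem~\ref{thm:general} gives the lower bound in Eq.~\ref{eq:main}.

For the upper bound, let $c_k$ be the feature of a fixed view of a center of $\mathcal G_k$. Join the center of $\mathcal G_{\bar y}$ to $\bar x$ by a path with at most $D$ edges. List the fixed view, then one shared view for each edge, and then $x$. Consecutive entries are views of one natural sample, so $\|z-c_{\bar y}\|\le(D+1)\varepsilon$.

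Given $\bar x$, the labels $y,y^+$ are i.i.d.\ with some law $(q_k)$, and
\[
\Pr(y=y^+\mid\bar x)=\sum_kq_k^2\le\max_kq_k=\Pr(y=\bar y\mid\bar x).
\]
Thus $\Pr(y\ne\bar y)\le\alpha$. The conditional mean minimizes the mean squared error, and $\|z-c_y\|\le2$ always, so
\[
V\le\E\|z-c_y\|^2\le(D+1)^2\varepsilon^2+4\alpha .
\]
Since also $V\le1$ and $A\ge0$, Theorem~\ref{thm:general} gives the upper bound in Eq.~\ref{eq:main}.

To deduce Eq.~\ref{eq:target}, use $D\ge1$ and $\min\{1,s\}\le\sqrt s$. The minimum in Eq.~\ref{eq:main} is at most $(D+1)\varepsilon+2\sqrt\alpha\le2D\varepsilon+2\sqrt\alpha$, the logarithm is at most $e/\sqrt M$, and $\varepsilon^2/2\le D^2\varepsilon^2/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:variance}}

\begin{proof}
We split the label error by the triangle inequality, as in \citet{zhang} and \citet{internal}. By Eq.~\ref{eq:VA}, and because $(z^+,y^+)$ has the law of $(z,y)$,
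\[
A-V=\E\,z^\top(\mu_y-z^+)\le\E\|\mu_y-\mu_{y^+}\|+\E\|\mu_{y^+}-z^+\|\le2\Pr(y\ne y^+)+\sqrt V .
\]
Since $s\le\sqrt s$ on $[0,1]$, Theorem~\ref{thm:general} yields $-2\sqrt V-2\sqrt\alpha\le\Delta\le\sqrt V+e/\sqrt M$, which implies the claim.
\end{proof}

\section{Examples for the Two Conventions}
\label{app:conventions}

These examples explain the conventions of Section~\ref{sec:overlap} and are not used in any proof. Fix a unit vector $a$.

\head{Radius Zero.}
Let each class have one natural sample with two equally likely views. Give both views the label of the class, and map them to $a$ and $-a$. Then $D=\alpha=0$, $\varepsilon=2$, $V=A=1$ and $J=\log\cosh1$. Hence $\Delta\to-\log\cosh1<0$ as $M\to\infty$, while the left side of Eq.~\ref{eq:target} tends to $0$.

\head{Classes Unrelated to Labels.}
Take four equally likely samples $\bar x_{kj}\in\mathcal D_k$, with $k,j\in\{1,2\}$. With probability $\eta>0$, augmentation sends $\bar x_{kj}$ to a view with label $k$ that is shared within $\mathcal D_k$. Otherwise it gives a private view with label $j$. Map all views of $\mathcal D_k$ to $(-1)^ka$. The labels are balanced, and the three assumptions hold with $\alpha=2\eta$, $D=1$ and $\varepsilon=0$. Here $\mu_k=(-1)^k\eta a$, so $V=1-\eta^2$, $A=0$ and $J\le\log\cosh1<1/2$. Hence $\Delta>1/2-\eta^2$, while the right side of Eq.~\ref{eq:target} tends to $0$ as $\eta\to0$ and $M\to\infty$.

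\end{document}
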